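\documentclass[a4paper,11pt,DIV=11,abstract=on]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\setkomafont{sectioning}{\rmfamily\bfseries}
\setkomafont{title}{\rmfamily}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Short Convergence Proof for the\\ Rotational Invariant $L_1$-Norm PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal component analysis (PCA) becomes less sensitive to outliers if the distances from the data to the subspace are not squared.
This model, the rotational invariant $L_1$-norm PCA, can be treated by a reweighted power method.
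Neumayer, Nimmer, Setzer and Steidl proved that the iterates converge to a critical point, provided that they avoid the anchor set, where the objective is not differentiable, and have an accumulation point outside this set.
We give a much shorter proof of their theorem.
It rests on a two-line descent estimate, obtained by keeping the coefficients of the data points fixed during a step, and the only result it quotes is the classical {\L}ojasiewicz inequality for analytic functions.
In a separate section we derive a weighted inequality of this type from the curve selection lemma.
It shows that the iterates converge without any assumption on their accumulation points.
\end{abstract}

%----------------------------------------------
\section{Introduction}\label{sec:intro}
%----------------------------------------------
Principal component analysis (PCA) fits a $K$-dimensional subspace to centered data $y_1,\ldots,y_N\in\RR^d$ by least squares.
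Because of the squares, a few distant points can determine the result.
A common remedy is to sum the distances themselves, that is, to minimize
\begin{equation}\label{eq:E}
	E(A)\coloneqq\sum_{i=1}^N\|P_A^\perp y_i\|,\qquad P_A^\perp\coloneqq I_d-AA^\tT,
\end{equation}
over all $A\in\RR^{d,K}$ with orthonormal columns.
This is the \emph{rotational invariant $L_1$-norm PCA} of Ding et al.~\cite{DZHZ06}, who proposed a power method with the reciprocal distances as weights.
The problem is not convex, and the weights blow up at the \emph{anchor points}, where the subspace contains a data point.

Neumayer, Nimmer, Setzer and Steidl \cite{NNSSa} rewrote this method as a preconditioned gradient descent.
Their main result \cite[Theorem~5.6]{NNSSa} says that the whole sequence converges to a critical point if all iterates and at least one accumulation point are non-anchor points.
Their proof verifies the hypotheses of two abstract results of Attouch, Bolte and Svaiter \cite{ABS13}.
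It estimates the decrease of $E$ by a distance between projectors, which is then compared with the distance between the iterates.
It identifies accumulation points through the theory of the conditional gradient algorithm, applied to a concave extension of the objective.
It bounds the gradient at the new iterate by means of a Lipschitz estimate and a series expansion of a matrix square root.
Finally, it needs a second argument for sequences with both anchor and non-anchor accumulation points.

We know of no other proof for general $K$.
The same authors treat $K=1$ along similar lines in \cite{NNSSb}, where anchor points are covered as well.
Other work concerns neighboring methods.
The algorithm of Lerman and Maunu \cite{LM18} solves a full weighted PCA problem in each step, and a dynamically smoothed version converges linearly under conditions on the data \cite{LLMZ25}.
For a reweighted PCA method applied to a related model, Clarke stationarity of accumulation points is shown in \cite{LWL26}.
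Convergence of conditional gradient iterates for maximizing a smooth, strongly convex function with the Kurdyka--{\L}ojasiewicz property is proved in \cite{AK25}.

In this paper, we prove the theorem of \cite{NNSSa} without any of the steps listed above.
The point is not to project the data onto the new subspace at all.
Instead, we compare $y_i$ with the point of the new subspace which has the \emph{old} coefficients $A^\tT y_i$ in the new basis, taken before orthonormalization.
This produces a single quantity $\sigma(A)$ which controls the decrease of $E$, the length of the step and the gradient.
Convergence then follows because one scalar sequence is eventually monotone.

Several ingredients are known.
The gradient form of the iteration is taken from \cite{NNSSa}.
The quadratic majorant of the norm is the one behind Weiszfeld's algorithm \cite{We37} and is also used in \cite{NNSSa}.
That a power step is a least squares fit with fixed coefficients is familiar from ordinary PCA \cite{Ro98,STT16}.
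The way we use the {\L}ojasiewicz inequality, with the gradient at the current iterate, is due to Absil, Mahony and Andrews \cite{AMA05}; we include the argument in full.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:model} records two elementary properties of the model.
The descent estimate is shown in Section~\ref{sec:alg} and the theorem in Section~\ref{sec:conv}.
Section~\ref{sec:anchor} is not needed for this proof.
There we establish convergence in the case left open in \cite{NNSSa}, in which every accumulation point is an anchor point.

%----------------------------------------------
\section{Preliminaries on the Stiefel Manifold}\label{sec:prelim}
%----------------------------------------------
For vectors and matrices we use the inner product $\langle X,Z\rangle\coloneqq\tr(X^\tT Z)$ and its norm $\|\cdot\|$.
The spectral norm is $\|\cdot\|_2$, and $\cR(X)$ is the range of $X$.
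For $1\le K\le d$, the \emph{Stiefel manifold} is the compact set
\[
	S_{d,K}\coloneqq\{A\in\RR^{d,K}:A^\tT A=I_K\}.
\]
If $A\in S_{d,K}$, then $\|P_A^\perp y\|$ is the distance from $y$ to $\cR(A)$.
A matrix $M\in\RR^{d,K}$ of rank $K$ is orthonormalized by its polar factor
\[
	\Pi(M)\coloneqq M(M^\tT M)^{-\frac12}\in S_{d,K},
\]
which has the same range as $M$.
It is well known that $\Pi(M)$ is a point of $S_{d,K}$ nearest to $M$.
Indeed, if $v_1,\ldots,v_K$ are orthonormal eigenvectors of $M^\tT M$, then every $O\in S_{d,K}$ satisfies $\|O\|^2=K$ and
$\langle O,M\rangle=\sum_k\langle Ov_k,Mv_k\rangle\le\sum_k\|Mv_k\|$, with equality for $O=\Pi(M)$.

%----------------------------------------------
\section{Model Analysis}\label{sec:model}
%----------------------------------------------
We regard \eqref{eq:E} as a continuous function on all of $\RR^{d,K}$.
The coefficients and residuals of the data are written as
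\[
	t_i\coloneqq A^\tT y_i,\qquad z_i\coloneqq P_A^\perp y_i=y_i-At_i,
\]
with the dependence on $A$ suppressed. The \emph{anchor set} is
\[
	\cA\coloneqq\{A\in S_{d,K}:z_i=0\text{ for some }i\}.
\]
We may assume that all $y_i$ are nonzero, since otherwise $\cA=S_{d,K}$.
For $A\in S_{d,K}\setminus\cA$, set
\[
	C_A\coloneqq\sum_{i=1}^N\frac{y_iy_i^\tT}{\|z_i\|},\qquad
	S_A\coloneqq A^\tT C_AA=\sum_{i=1}^N\frac{t_it_i^\tT}{\|z_i\|}.
\]
As in \cite{NNSSa}, such an $A$ is a \emph{critical point} if $P_A^\perp C_AA=0$.
Finally, let
\[
	V\coloneqq\operatorname{span}\{y_1,\ldots,y_N\},\qquad
	\cM\coloneqq\{A\in S_{d,K}\setminus\cA:\cR(A)\subseteq V\}.
\]

\begin{lemma}\label{lem:model}
	The function $E$ is real analytic near every $A\in S_{d,K}\setminus\cA$, and its Euclidean gradient at $A$ is
	\begin{equation}\label{eq:grad}
		\nabla E(A)=-\sum_{i=1}^N\frac{z_it_i^\tT}{\|z_i\|}=-P_A^\perp C_AA.
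	\end{equation}
	Moreover, there is $\mu>0$ such that $S_A\succeq\mu I_K$ for all $A\in\cM$.
\end{lemma}

\begin{proof}
	Near $A$, the function $E$ is a sum of square roots of positive polynomials.
	The derivative of $z_i$ in a direction $X\in\RR^{d,K}$ is $-Xt_i-AX^\tT y_i$.
	As $A^\tT z_i=0$, that of $\|z_i\|$ is $-\langle z_i,Xt_i\rangle/\|z_i\|$, which gives \eqref{eq:grad}.

	The quadratic form $v\mapsto\sum_i\langle y_i,v\rangle^2/\|y_i\|$ is positive definite on $V$.
	Let $\mu$ be its minimum on the unit sphere of $V$.
	For $A\in\cM$ and $\|u\|=1$, the vector $Au$ lies on this sphere, and $\|z_i\|\le\|y_i\|$ yields
	$u^\tT S_Au=\sum_i\langle y_i,Au\rangle^2/\|z_i\|\ge\mu$.
\end{proof}

%----------------------------------------------
\section{Minimization Algorithm}\label{sec:alg}
%----------------------------------------------
The iteration studied in \cite{NNSSa} starts at some $A^{(0)}\in S_{d,K}\setminus\cA$ for which $S_{A^{(0)}}$ is invertible and, as long as $A^{(r)}\notin\cA$, computes
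\begin{equation}\label{eq:scheme}
	A^{(r+1)}\coloneqq\Pi\bigl(C_{A^{(r)}}A^{(r)}S_{A^{(r)}}^{-1}\bigr).
\end{equation}
In terms of $H=H_A\coloneqq P_A^\perp C_AAS_A^{-1}$, we have
\begin{equation}\label{eq:H}
	C_AAS_A^{-1}=A+H,\qquad A^\tT H=0,\qquad HS_A=-\nabla E(A).
\end{equation}
The matrix $A+H$ has rank $K$, because $A^\tT(A+H)=I_K$, and its range lies in $\cR(C_A)\subseteq V$.
Hence every non-anchor iterate with $r\ge1$ belongs to $\cM$, and by Lemma~\ref{lem:model} the next step is again well defined.

For $A\in\cM$, we measure the step $H$ in the norm given by the current weights:
\begin{equation}\label{eq:sigma}
	\sigma(A)\coloneqq\bigl\|HS_A^{\frac12}\bigr\|,\qquad\text{so that}\qquad
	\sigma(A)^2=\sum_{i=1}^N\frac{\|Ht_i\|^2}{\|z_i\|}=-\langle\nabla E(A),H\rangle.
\end{equation}
The next lemma contains all that we need to know about the algorithm.

\begin{lemma}\label{lem:step}
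	For $A\in\cM$ and $\tilde A\coloneqq\Pi(A+H)$, we have
	\begin{enumerate}
		\item[i)] $E(A)-E(\tilde A)\ge\frac12\sigma(A)^2$,
		\item[ii)] $\|\tilde A-A\|\le2\mu^{-\frac12}\sigma(A)$,
		\item[iii)] $\|\nabla E(A)\|\le\|S_A\|_2^{\frac12}\,\sigma(A)$.
	\end{enumerate}
\end{lemma}

\begin{proof}
	i) The point $(A+H)t_i$ lies in $\cR(\tilde A)$, and $y_i-(A+H)t_i=z_i-Ht_i$.
	Using $a\le(a^2+b^2)/(2b)$ with $b=\|z_i\|$, we get
	\[
		\|P_{\tilde A}^\perp y_i\|\le\|z_i-Ht_i\|\le\|z_i\|-\frac{\langle z_i,Ht_i\rangle}{\|z_i\|}+\frac{\|Ht_i\|^2}{2\|z_i\|}.
	\]
	By \eqref{eq:grad} and \eqref{eq:sigma}, summation over $i$ gives
	\[
		E(\tilde A)\le E(A)+\langle\nabla E(A),H\rangle+\tfrac12\sigma(A)^2=E(A)-\tfrac12\sigma(A)^2.
	\]

	ii) Since $\tilde A$ is a point of $S_{d,K}$ nearest to $A+H$ and $A\in S_{d,K}$, we have $\|\tilde A-(A+H)\|\le\|H\|$.
	Thus $\|\tilde A-A\|\le2\|H\|$, and $\mu\|H\|^2\le\sigma(A)^2$ by Lemma~\ref{lem:model}.

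	iii) This follows from $\nabla E(A)=-\bigl(HS_A^{1/2}\bigr)S_A^{1/2}$.
\end{proof}

%----------------------------------------------
\section{Convergence Analysis}\label{sec:conv}
%----------------------------------------------
We use the gradient inequality of {\L}ojasiewicz \cite{Lo63} in its classical form, see also \cite{AMA05}.

\begin{theorem}\label{thm:loj}
	Let $f$ be real analytic near $\hat x\in\RR^n$ with $\nabla f(\hat x)=0$.
	Then there are $c>0$ and $\theta\in(0,1)$ such that $|f(x)-f(\hat x)|^\theta\le c\,\|\nabla f(x)\|$ for all $x$ in a neighborhood of $\hat x$.
\end{theorem}

Let $\{A^{(r)}\}_r$ be generated by \eqref{eq:scheme}, with no iterate in $\cA$, and let $r\ge1$ from now on.
By Lemma~\ref{lem:step}\,i), the values $E(A^{(r)})\ge0$ decrease to a limit $\hat E$.
With $e_r\coloneqq E(A^{(r)})-\hat E\ge0$ and $\sigma_r\coloneqq\sigma(A^{(r)})$, we have
\begin{equation}\label{eq:decrease}
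	\sigma_r^2\le2(e_r-e_{r+1}),\qquad\text{in particular}\qquad\sigma_r\to0.
\end{equation}

\begin{lemma}\label{lem:length}
	Let $c>0$, $\theta\in(0,1)$ and $L\coloneqq\frac{4c}{(1-\theta)\sqrt\mu}$.
	For every $r$ with $e_r^\theta\le c\,\sigma_r$, we have
	\begin{equation}\label{eq:length}
		\bigl\|A^{(r+1)}-A^{(r)}\bigr\|\le L\bigl(e_r^{1-\theta}-e_{r+1}^{1-\theta}\bigr).
	\end{equation}
\end{lemma}

\begin{proof}
	By Lemma~\ref{lem:step}\,ii), the left-hand side is at most $2\sigma_r/\sqrt\mu$, so we may assume $\sigma_r>0$.
	Then $e_r>0$, and the concavity of $x\mapsto x^{1-\theta}$ together with \eqref{eq:decrease} gives
	\[
		e_r^{1-\theta}-e_{r+1}^{1-\theta}\ge(1-\theta)\frac{e_r-e_{r+1}}{e_r^\theta}\ge\frac{1-\theta}{2c}\,\sigma_r.\qedhere
	\]
\end{proof}

We can now prove \cite[Theorem~5.6]{NNSSa}. The assumption made there that the set of iterates is infinite is not needed.

\begin{theorem}\label{thm:main}
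	Let $\{A^{(r)}\}_r$ be generated by \eqref{eq:scheme} with $A^{(r)}\notin\cA$ for all $r\ge0$, and let it have an accumulation point $\hat A\notin\cA$.
	Then $\hat A$ is a critical point and $A^{(r)}\to\hat A$.
\end{theorem}

\begin{proof}
	By continuity, $E(\hat A)=\hat E$.
	Near $\hat A$, the function $E$ is analytic and $S_A$ is bounded.
	Since $\sigma_r\to0$, Lemma~\ref{lem:step}\,iii) along a subsequence converging to $\hat A$ shows $\nabla E(\hat A)=0$, so $\hat A$ is critical.
	Theorem~\ref{thm:loj} and Lemma~\ref{lem:step}\,iii) then provide $c,\rho>0$ and $\theta\in(0,1)$ with
	\[
		e_r^\theta\le c\,\sigma_r\qquad\text{whenever}\qquad\bigl\|A^{(r)}-\hat A\bigr\|<\rho.
	\]
	Take $L$ from Lemma~\ref{lem:length} and set
	\[
		\Phi_r\coloneqq\bigl\|A^{(r)}-\hat A\bigr\|+L\,e_r^{1-\theta}.
	\]
	If $\Phi_r<\rho$, then \eqref{eq:length} holds, and the triangle inequality gives $\Phi_{r+1}\le\Phi_r$.
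	So $\{\Phi_r\}_r$ is nonincreasing once it has dropped below $\rho$.
	It has a subsequence tending to zero, because $\hat A$ is an accumulation point and $e_r\to0$.
	Hence $\Phi_r\to0$.
\end{proof}

The original scheme of Ding et al.\ is \eqref{eq:scheme} without the factor $S_{A^{(r)}}^{-1}$.
Both schemes map the subspace $\cR(A)$ to $C_A\cR(A)$, and $C_A$ depends only on $\cR(A)$.
As observed in \cite{NNSSa}, they therefore generate the same subspaces, so that under the assumptions of Theorem~\ref{thm:main} the original scheme converges on the Grassmannian.

%----------------------------------------------
\section{Convergence to Anchor Points}\label{sec:anchor}
%----------------------------------------------
The assumption on the accumulation points can fail for very simple data.
Let $K=1$, $y_1=(1,0)^\tT$, $y_2=(0,1)^\tT$ and $A=(\cos\varphi,\sin\varphi)^\tT$ with $0<\varphi<\pi/4$.
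Then $C_AA=(\cot\varphi,\tan\varphi)^\tT$, so each step squares $\tan\varphi$.
The iterates tend to the anchor point $y_1$ without reaching it.

Near $\cA$, the matrix $S_A$ is unbounded, and Lemma~\ref{lem:step}\,iii) is of no use.
However, Lemma~\ref{lem:length} does not depend on this estimate.
It suffices to prove a {\L}ojasiewicz inequality directly for $\sigma$.
We do so by following a curve along which $\sigma$ is almost minimal on each level set of $E$, a device which for the gradient norm is found in \cite{Ku98}, see also \cite{BDLM10}.
Inequalities with singular weights also occur in the analysis of Bregman proximal methods with separable kernels by Chen, Fan and So \cite{CFS26}.
Our weights $1/\|z_i\|$ play the role of the Hessian of their entropy kernel.

A subset of $\RR^n$ is \emph{semi-algebraic} if it is a finite union of sets given by finitely many polynomial equations and inequalities.
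We need two basic facts, the Tarski--Seidenberg theorem and the curve selection lemma \cite[Propositions~2.2.4 and~8.1.13]{BCR98}.

\begin{theorem}\label{thm:sa}
	Let $\Gamma\subseteq\RR^n$.
	\begin{enumerate}
		\item[i)] If $\Gamma$ is defined by a finite formula built from polynomial equations and inequalities, logical connectives and quantifiers over real variables, then $\Gamma$ is semi-algebraic.
		\item[ii)] If $\Gamma$ is semi-algebraic and $x\in\overline\Gamma$, then there is a real analytic curve $\gamma\colon(-1,1)\to\RR^n$ with $\gamma(0)=x$ and $\gamma(s)\in\Gamma$ for $s\in(0,1)$.
	\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:weighted}
	For every $\hat E\in\RR$ there are $c,\eta>0$ and $\theta\in(0,1)$ such that
	\[
		\bigl(E(B)-\hat E\bigr)^\theta\le c\,\sigma(B)\qquad\text{for all }B\in\cM\text{ with }0\le E(B)-\hat E<\eta.
	\]
\end{lemma}

\begin{proof}
	1. Along a differentiable curve $s\mapsto A(s)$ in $\cM$, we have $\dot z_i=-\dot At_i-A\dot A^\tT y_i$.
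	Since $A^\tT H=0$, it follows that $\langle Ht_i,\dot z_i\rangle=-\langle Ht_i,\dot At_i\rangle$.
	By \eqref{eq:H}, \eqref{eq:sigma} and the Cauchy--Schwarz inequality,
	\begin{equation}\label{eq:slope}
		\frac{\mathrm d}{\mathrm ds}E(A)=-\langle HS_A,\dot A\rangle=\sum_{i=1}^N\frac{\langle Ht_i,\dot z_i\rangle}{\|z_i\|}
		\le\sigma(A)\biggl(\sum_{i=1}^N\frac{\|\dot z_i\|^2}{\|z_i\|}\biggr)^{\frac12}.
	\end{equation}

	2. Put $e\coloneqq E-\hat E$.
	We may assume that $e$ takes arbitrarily small positive values on $\cM$, since otherwise the claim is trivial for small $\eta$.
	Consider
	\[
		\Gamma\coloneqq\bigl\{A\in\cM: e(A)>0,\ \sigma(A)\le\sigma(B)+e(A)\text{ for all }B\in\cM\text{ with }e(B)=e(A)\bigr\}.
	\]
	The set $\cM$ is semi-algebraic, and $e$ and $\sigma$ are obtained from the entries of $A$ by arithmetic operations and square roots.
	So $\Gamma$ is semi-algebraic by Theorem~\ref{thm:sa}\,i).
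	Every positive value $\varepsilon$ of $e$ on $\cM$ is also attained on $\Gamma$: choose a point of that level set at which $\sigma$ is within $\varepsilon$ of its infimum there.
	As $S_{d,K}$ is compact, $\overline\Gamma$ contains a zero of $e$.
	Theorem~\ref{thm:sa}\,ii) yields an analytic curve $A(s)$ with $e(A(0))=0$ and $A(s)\in\Gamma$ for $s\in(0,1)$.

	3. Along this curve, $z_i$ is analytic and nonzero for $s>0$.
	Thus $z_i(s)=s^{k_i}u_i(s)$ with an integer $k_i\ge0$ and an analytic $u_i$ satisfying $u_i(0)\ne0$.
	As $s\downarrow0$, we get $\|\dot z_i\|=O(1)$ and $\|\dot z_i\|/\|z_i\|=O(1/s)$, so the last factor in \eqref{eq:slope} is $O(s^{-1/2})$.
	Furthermore,
	\[
		g(s)\coloneqq e(A(s))=\sum_{i=1}^Ns^{k_i}\|u_i(s)\|-\hat E
	\]
	is given by a convergent power series for small $s\ge0$.
	Since $g(0)=0$ and $g(s)>0$ for $s>0$, its leading term is $as^p$ with $a>0$ and $p\ge1$, and that of $g'$ is $aps^{p-1}$.
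	Hence \eqref{eq:slope} provides $c_1,c_2,s_0>0$ with
	\[
		\sigma(A(s))\ge c_1s^{p-\frac12}\ge c_2\,g(s)^\theta\qquad\text{for }0<s\le s_0,\qquad\theta\coloneqq1-\tfrac1{2p}.
	\]

	4. Let $B\in\cM$ with $0<e(B)<g(s_0)$, and choose $s\in(0,s_0)$ with $g(s)=e(B)$.
	Since $A(s)\in\Gamma$,
	\[
		\sigma(B)\ge\sigma(A(s))-e(B)\ge c_2\,e(B)^\theta-e(B).
	\]
	The right-hand side is at least $\frac{c_2}2e(B)^\theta$ as soon as $e(B)^{1-\theta}\le\frac{c_2}2$.
	For $e(B)=0$ there is nothing to show.
\end{proof}

\begin{theorem}\label{thm:anchor}
	Let $\{A^{(r)}\}_r$ be generated by \eqref{eq:scheme} with $A^{(r)}\notin\cA$ for all $r\ge0$.
	Then $\sum_r\|A^{(r+1)}-A^{(r)}\|<\infty$.
	In particular, the sequence converges, and its limit is a critical point or an anchor point.
\end{theorem}

\begin{proof}
	Lemma~\ref{lem:weighted} with $\hat E=\lim_rE(A^{(r)})$ gives $e_r^\theta\le c\,\sigma_r$ for all large $r$.
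	So \eqref{eq:length} holds for all large $r$, and its right-hand side telescopes.
	A limit outside $\cA$ is critical by \eqref{eq:decrease} and Lemma~\ref{lem:step}\,iii).
\end{proof}

\begin{remark}
	Theorem~\ref{thm:anchor} contains Theorem~\ref{thm:main}, and its proof does not use Theorem~\ref{thm:loj}.
	Thus the result of \cite{NNSSa} can also be obtained without quoting any inequality of {\L}ojasiewicz type.
	We do not claim that a limit in $\cA$ satisfies an optimality condition.
	Criteria for examining such a point are discussed in \cite[Section~6]{NNSSa}.
\end{remark}

\end{document}
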